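# Subspace Sparse Multidimensional Scaling: A Sharp Phase Transition and the Exact Denoising Power of the Nearest EDM

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convex subspace sparse MDS model of Kong, Qi and Qi joins classical multidimensional scaling (cMDS) to the nearest Euclidean distance matrix (EDM) through one $\ell_1$ parameter $\mu$. This paper asks how much noise survives along that path. For $n$ points and Gaussian noise of level $\sigma$, we prove a sharp transition at $\mu=4\sigma\sqrt n$. Below it, every node is declared faulty and every squared distance is inflated by an explicit multiple of $\sigma\sqrt n$. Above it, the mean error has order $\sigma/\sqrt n$. A scalar convex problem then gives the exact error constant and identifies all but $o(n)$ of the flagged nodes. At the end of the path we obtain the exact asymptotic risk of the nearest EDM. It is less than $6(r+1)n\sigma^2$ for points in $\mathbb R^r$, although the estimator uses neither $r$ nor $\sigma$. In particular, the EDM cone has statistical dimension $(\kappa_0+o(1))n$, where $2\le\kappa_0<3$ and numerically $\kappa_0\approx2.63$.

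**Index Terms**—Multidimensional scaling, Euclidean distance matrix, $\ell_1$ regularization, phase transition, statistical dimension.

## I. INTRODUCTION

Classical multidimensional scaling [2], [3] and the nearest EDM problem [4], [5] are two standard ways to turn a matrix $\bar\Delta$ of squared dissimilarities into Euclidean distances. Kong, Qi and Qi [1] showed that they are the two ends of one family:

$$\min_{D\in\mathcal D^n,\ \mathbf z\in\mathbb R^n}\ \tfrac12\|D+\mathbf 1\mathbf z^T+\mathbf z\mathbf 1^T-\bar\Delta\|^2+\mu\|\mathbf z\|_1, \tag{1}$$

where $\mathcal D^n$ is the EDM cone; see [1, Eq. (20)]. A nonzero $z_i$ flags node $i$ as faulty. The choice $\mu=0$ gives cMDS with all positive eigenvalues kept, whose dense correction is called over-denoising in [1]. The choice $\mu=\infty$ gives the nearest EDM $D^{\rm edm}$, which is described there as doing no denoising. We ask where on this path over-denoising stops, how much noise is left afterwards, and which nodes are flagged.

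The statistical theory of cMDS mostly concerns its truncation to a low dimension. For that estimator there are central limit theorems [6] and minimax rates [7]; see the survey [8]. Sonthalia et al. [9] showed that the error of cMDS can grow with the number of dimensions kept, and traced this to the sum of the discarded eigenvalues. That mechanism is behind our result for small $\mu$.

The closest work at the other end is by Zhang, Wahba and Yuan [10]. They add to the nearest EDM problem a trace penalty tuned to the noise level, and bound the squared error by $36(r+1)n\sigma^2$. Ding and Qi [11] give bounds for a related penalized model. That a semidefinite constraint can itself regularize is known in trace regression [12]. These results are upper bounds. We know of no exact risk formula for the nearest EDM, and of no error analysis of (1) for $0<\mu<\infty$.

Our contributions are as follows.

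- (i) Over-denoising persists exactly up to $\mu=4\sigma\sqrt n$. Until then the $\ell_1$ term creates no zero in $\mathbf z$, see Thm. 3.1.
- (ii) Beyond this value the mean error is smaller by a factor of order $n$. We find its limit and show that (1) acts as a one-sided Gaussian test at each node, see Thm. 4.2.
- (iii) We determine the asymptotic risk of $D^{\rm edm}$ and the statistical dimension of $\mathcal D^n$, see Thm. 5.1. We also show that the rank constraint added in [1] removes the transition, see Thm. 5.3.

Sect. II sets up the problem. Sect. III and Sect. IV treat the two phases. Sect. V deals with the nearest EDM and the rank constraint, and Sect. VI concludes. The longer proofs are in the appendices.

## II. BACKGROUND AND THE NOISE MODEL

### A. Notation

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the spectral norm. The positive and negative semidefinite parts of $Y$ are given by $Y=Y_+-Y_-$ with $Y_\pm\succeq0$. We put $J:=I-\mathbf 1\mathbf 1^T/n$ and $\operatorname{av}(c_i):=\frac1n\sum_ic_i$. The symbols $O_P$ and $o_P$ refer to $n\to\infty$, and "w.h.p." means with probability tending to one.

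### B. Optimality Conditions

Let $\mathcal K^n_-:=\{A\in\mathcal S^n: JAJ\preceq0\}$ and $\mathcal S_2^n:=\{\mathbf 1\mathbf z^T+\mathbf z\mathbf 1^T:\mathbf z\in\mathbb R^n\}$. By [2], $\mathcal D^n$ consists of the matrices in $\mathcal K_-^n$ with zero diagonal. Hence $\mathcal K^n_-=\mathcal D^n+\mathcal S_2^n$, and $A=D+\mathbf 1\mathbf z^T+\mathbf z\mathbf 1^T$ determines $\mathbf z=\operatorname{diag}(A)/2$; see [1, Lemma C.1]. Thus (1) is the strongly convex problem

$$\min_{A\in\mathcal K^n_-}\ \tfrac12\|A-\bar\Delta\|^2+\tfrac\mu2\|\operatorname{diag}A\|_1 .$$

We denote its solution by $\hat A$, and the solution of (1) by $(\hat D,\hat{\mathbf z})$. For $\mu=\infty$, the next statement is the dual description used in [5].

*Proposition 2.1:* Let $\bar\Delta\in\mathcal S^n$ have zero diagonal. A matrix $A$ equals $\hat A$ if and only if, for some $\mathbf y\in\mathbb R^n$,

$$A=\bar\Delta+\operatorname{Diag}\mathbf y-N,\quad N=\big(J(\bar\Delta+\operatorname{Diag}\mathbf y)J\big)_+,\quad y_i=\min\{\mu/2,N_{ii}\}. \tag{2}$$

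In particular, $\hat z_i=-\frac12\max\{N_{ii}-\mu/2,\,0\}\le0$.

*Proof:* The matrix $\mathbf 1\mathbf 1^T-I$ has zero diagonal and is interior to $\mathcal K_-^n$, so the KKT conditions are necessary and sufficient. They say that $A$ is the projection of $\bar\Delta+\operatorname{Diag}\mathbf y$ onto $\mathcal K^n_-$, and that $-y_i$ is a subgradient of $\frac\mu2|\cdot|$ at $A_{ii}$. The first condition gives the first two equations. Since $A_{ii}=y_i-N_{ii}$ and $N_{ii}\ge0$, the second is equivalent to the third equation. ∎

### C. Noise and Faulty Nodes

Fix $r\ge0$ and $\sigma>0$, and let $D^\star_{ij}:=\|\mathbf x_i-\mathbf x_j\|^2$ with $\mathbf x_i\in\mathbb R^r$. We observe $\bar\Delta_{ii}=0$ and

$$\bar\Delta_{ij}=D^\star_{ij}+\sigma\Big(G_{ij}+\frac{\theta_i+\theta_j}{\sqrt n}\Big),\qquad i\ne j. \tag{3}$$

Here $G$ is symmetric with zero diagonal and independent $N(0,1)$ entries above it. The number $\theta_i$ is the bias of node $i$, and a healthy node has $\theta_i=0$. On this scale a bias is comparable to the average noise in a row.

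*Standing assumption:* The pairs $(\mathbf x_i,\theta_i)$ are deterministic, may depend on $n$, and lie in a fixed bounded set. Their empirical distribution converges weakly to the law of a pair $(\mathbf x,\theta)$ for which $\Sigma:=\operatorname{Cov}(\mathbf x)$ is nonsingular.

We fix $\tau\in[0,\infty]$ and set

$$\mu=2\tau\sigma\sqrt n,\qquad \operatorname{Err}(D):=\frac1{n^2}\sum_{i,j}|D_{ij}-D^\star_{ij}|.$$

Let $k:=r+1$, and let $\bar{\mathbf x}$ and $\Sigma_n$ be the empirical mean and covariance of the points. Define

$$\mathbf u_i:=\big(1,\ \Sigma_n^{-1/2}(\mathbf x_i-\bar{\mathbf x})\big)\in\mathbb R^k,\qquad h_i:=\|\mathbf u_i\|^2,\qquad \chi_i:=\theta_i+\mathbf u_i^T\boldsymbol\xi_i. \tag{4}$$

The $\boldsymbol\xi_i$ are independent $N(0,I_k)$ vectors, constructed in Appendix A, with

$$\sum_i\Big\|\boldsymbol\xi_i-n^{-1/2}\sum_jG_{ij}\mathbf u_j\Big\|^2=O_P(1).$$

Thus $\chi_i\sim N(\theta_i,h_i)$ is the bias of node $i$ seen through the noise in row $i$.

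The limiting variables carry no index. That is, $\mathbf u:=(1,\Sigma^{-1/2}(\mathbf x-\mathbb E\mathbf x))$, $h:=\|\mathbf u\|^2$ and $\chi:=\theta+\mathbf u^T\boldsymbol\xi$, where $\boldsymbol\xi\sim N(0,I_k)$ is independent of $(\mathbf x,\theta)$. Note that $\mathbb E\,\mathbf u\mathbf u^T=I_k$. We write $\mathbf e:=(1,0,\dots,0)^T\in\mathbb R^k$.

## III. THE OVER-DENOISING PHASE

For $0\le\tau<2$, define

$$f(\tau):=\frac1{2\pi}\int_\tau^2(x-\tau)\sqrt{4-x^2}\,dx>0.$$

The following result is proved in Appendix B.

*Theorem 3.1:* Let $0\le\tau<2$. Then w.h.p.

$$-\tfrac12J\hat DJ=\big(-\tfrac12J\bar\Delta J-\tfrac\mu4J\big)_+ .$$

Moreover, uniformly in $i\ne j$,

$$\hat z_i=-\tfrac12\sigma\sqrt n\,\big(f(\tau)+o_P(1)\big),\qquad \hat D_{ij}-D^\star_{ij}=\sigma\sqrt n\,\big(f(\tau)+o_P(1)\big).$$

In this phase the $\ell_1$ term soft-thresholds the eigenvalues of cMDS, and all $n$ nodes are flagged. The output is less accurate than the input by a factor of order $\sqrt n$. For cMDS itself, $f(0)=4/(3\pi)$.

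## IV. THE DENOISING PHASE

### A. A Scalar Problem

For a square-integrable function $a$ of $(\mathbf u,\theta,\boldsymbol\xi)$, put

$$S(a):=\mathbb E[a\,\mathbf u\mathbf u^T],\qquad \Phi(a):=\mathbb E[ha^2+2\chi a]-\tfrac12\|S(a)\|^2. \tag{5}$$

We minimize $\Phi$ over

$$\mathcal A_\tau:=\Big\{a\in L^2:\ s<a\le\tau\ \text{ and }\ \mathbb E\frac1{a-s}\le s\ \text{ for some } s\in\mathbb R\Big\}.$$

The variable $a$ will describe $y_i/(\sigma\sqrt n)$ in (2). The constraint involving $s$ is suggested by Lehner's formula [13] for the spectral edge of a diagonally deformed semicircular operator. Jensen's inequality gives $\mathbb Ea\ge s+1/s\ge2$ on $\mathcal A_\tau$. So the set is empty exactly in the phase of Sect. III.

*Lemma 4.1:* Let $2<\tau\le\infty$. Then $\Phi$ has a unique minimizer $a$ on $\mathcal A_\tau$. With $S:=S(a)$, there are $s\in(0,1]$ and $\lambda>0$ such that

$$a=\arg\min_{s<\alpha\le\tau}\Big\{h\alpha^2+(2\chi-\mathbf u^TS\mathbf u)\alpha+\frac\lambda{\alpha-s}\Big\}, \tag{6}$$

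and $m:=1/(a-s)$ satisfies

$$\mathbb Em=s,\qquad \mathbb Em^2=1. \tag{7}$$

The proof is in Appendix C. We further define

$$\mathbf w:=\boldsymbol\xi+\theta\mathbf e+a\mathbf u-\tfrac12S\mathbf u,\qquad \zeta:=\mathbf u^T\mathbf w-\tfrac\lambda2m^2,\qquad \mathbf v:=\mathbf w-\zeta\mathbf e. \tag{8}$$

The function minimized in (6) is strictly convex, and its derivative at $a$ is $2\zeta$. Therefore

$$\zeta=\min\{0,\ \chi-\ell(\mathbf u)\},\qquad \ell(\mathbf u):=\tfrac12\mathbf u^TS\mathbf u+\frac{\lambda}{2(\tau-s)^2}-\tau h, \tag{9}$$

and $a=\tau$ exactly when $\chi\le\ell(\mathbf u)$. For $\tau=\infty$ we have $\ell=-\infty$ and $\zeta=0$. Evaluating (6) and (8) at $(\mathbf u_i,\theta_i,\boldsymbol\xi_i)$ defines $a_i,m_i,\mathbf w_i,\zeta_i$ and $\mathbf v_i$.

### B. Error and Flagged Nodes

We now state the main result. It is proved in Appendix E, using two lemmas from Appendix D.

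*Theorem 4.2:* Let $2<\tau\le\infty$. Then the following hold.

- (i) With $H^\circ_{ij}:=(\mathbf w_i^T\mathbf u_j+\mathbf w_j^T\mathbf u_i)/\sqrt n$, we have $\|\hat A-D^\star-\sigma H^\circ\|=o_P(\sqrt n)$.
- (ii) We have $\operatorname{av}\big(|\sqrt n\,\hat z_i/\sigma-\zeta_i|\big)=o_P(1)$. The sets $\{i:\hat z_i\ne0\}$ and $\{i:\chi_i<\ell(\mathbf u_i)\}$ differ in $o_P(n)$ indices.
- (iii) If $(\mathbf u',\mathbf v')$ is an independent copy of $(\mathbf u,\mathbf v)$, then in probability

$$\frac{\sqrt n}{\sigma}\operatorname{Err}(\hat D)\ \to\ \mathbb E\,|\mathbf v^T\mathbf u'+\mathbf v'^T\mathbf u|\in(0,\infty). \tag{10}$$

So the error drops from order $\sigma\sqrt n$ to order $\sigma/\sqrt n$ as $\tau$ crosses $2$. Let $\Psi$ be the standard normal distribution function.

*Corollary 4.3:* For $2<\tau<\infty$, the fraction of flagged nodes converges in probability to

$$p(\tau):=\mathbb E\,\Psi\Big(\frac{\ell(\mathbf u)-\theta}{\sqrt h}\Big)\in(0,1).$$

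Moreover, $p(\tau)\to1$ as $\tau\downarrow2$, and $p(\tau)\to0$ as $\tau\to\infty$.

The convergence follows from Thm. 4.2(ii), and the two limits are checked in Appendix C.

Two consequences matter for outlier detection. First, a positive fraction of the nodes is flagged for every finite $\tau>2$, even when none is faulty. Second, the test $\chi_i<\ell(\mathbf u_i)$ is one-sided. A node whose measurements are too long, as with non-line-of-sight links, triggers it *less* often than a healthy node at the same position.

## V. THE NEAREST EDM AND THE RANK CONSTRAINT

### A. Exact Risk of the Nearest EDM

The statistical dimension $\delta(\mathcal C)$ of a closed convex cone is the expected squared norm of the projection of a standard Gaussian vector onto $\mathcal C$ [14]. Both theorems of this section are proved in Appendix F.

*Theorem 5.1:* Suppose all $\theta_i=0$. Then, in probability and in expectation,

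$$\frac{\|D^{\rm edm}-D^\star\|^2}{2n\sigma^2}\ \to\ \kappa:=r+1+\min_{\mathcal A_\infty}\Phi,$$

and

$$r+\frac{2}{\mathbb E[1/h]}\ \le\ \kappa\ <\ 3(r+1).$$

If $\kappa_0$ denotes the value for $r=0$, then $\delta(\mathcal D^n)=(\kappa_0+o(1))n$.

For points spread uniformly on a sphere we have $h=r+1$, so $3r+2\le\kappa<3r+3$. Hence the factor $3$ cannot be lowered.

The cone $\mathcal K_-^n$ is isometric to the product of $\mathbb R^n$ and the self-dual semidefinite cone of order $n-1$. A self-dual cone has half the statistical dimension of its ambient space [14], so $\delta(\mathcal D^n+\mathcal S_2^n)=n(n+3)/4$. Adding the $n$-dimensional subspace of [1] therefore raises the statistical dimension from below $3n$ to about $n^2/4$.

*Example 5.2:* Let $r=0$, $\theta=0$ and $\tau=\infty$. Taking expectations in $\zeta=0$ gives $S=\lambda$. So $m$ is the positive root of

$$\tfrac\lambda2(m^2+1)-s-1/m=\xi,\qquad \xi\sim N(0,1),$$

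and $\kappa_0=\frac{\lambda^2}{4}(1+\mathbb Em^4)$. Solving (7) with a seven-point Gauss–Hermite rule gives $\lambda\approx2.12$, $s\approx0.957$ and $\kappa_0\approx2.63$. These decimals are numerical estimates and are not used in any proof.

### B. Effect of the Rank Constraint

The algorithms in [1] also impose $\operatorname{rank}(JDJ)\le r$. Our method covers the global minimizers of that model when the weights are all one and there are no distance bounds. Write $\operatorname{soft}(y,c):=\operatorname{sgn}(y)\max\{|y|-c,0\}$.

*Theorem 5.3:* Let $0\le\tau<\infty$, and let $(\check D,\check{\mathbf z})$ be a global minimizer of (1) subject to $\operatorname{rank}(JDJ)\le r$. Let $a$ minimize $\Phi$ over $\{|a|\le\tau\}$, put $S:=S(a)$, and define $\mathbf w,\zeta,\mathbf v$ by (8) with $\lambda=0$. Then

$$\zeta=\operatorname{soft}\big(\chi-\tfrac12\mathbf u^TS\mathbf u,\ \tau h\big),\qquad \operatorname{av}\big(|\sqrt n\,\check z_i/\sigma-\zeta_i|\big)=o_P(1),$$

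and $\sqrt n\operatorname{Err}(\check D)/\sigma\to\mathbb E|\mathbf v^T\mathbf u'+\mathbf v'^T\mathbf u|<\infty$ in probability.

When the true dimension is imposed, the error has order $\sigma/\sqrt n$ for every $\tau$, and the correction responds to biases of both signs.

## VI. CONCLUSION

Under Gaussian noise, the path from cMDS to the nearest EDM has two phases, separated by $\mu=4\sigma\sqrt n$. The first amplifies the noise and flags every node. The second removes most of the noise, and one scalar problem describes both its error and its flagged set. The nearest EDM lies in the second phase and is an effective denoiser with no tuning parameter.

We have not treated the critical value $\tau=2$, non-Gaussian noise, or missing entries. For $2<\tau<\infty$, our limit for $\hat D$ concerns the mean absolute error. Its mean squared error would need an additional delocalization estimate.

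## APPENDIX A: PRELIMINARIES

Rescaling the points leaves the $\mathbf u_i$ unchanged, so we take $\sigma=1$. Put $t:=\mu/2=\tau\sqrt n$ and $\mathcal E:=\bar\Delta-D^\star$. Constants $c,C>0$ do not depend on $n$.

Let $U=[\mathbf 1,U_1]$ have rows $\mathbf u_i^T$, so that $U^TU=nI_k$. The projection $P:=UU^T/n$ has entries $O(1/n)$. With $Q:=I-P$,

$$JD^\star J=-2U_1\Sigma_nU_1^T,\qquad QJ=Q,\qquad QD^\star Q=0. \tag{11}$$

For $V\in\mathbb R^{n\times k}$ write $[V]:=(VU^T+UV^T)/\sqrt n$, so that $\|[V]\|\le2\|V\|$. The orthogonal projection of $\mathcal S^n$ onto these matrices is

$$\mathcal TY:=Y-QYQ=\big[(I-P/2)YU/\sqrt n\big]. \tag{12}$$

Since the $\mathbf u_i$ are bounded and $Q\mathbf 1=0$,

$$\|\mathcal TY\|\le\sqrt2\|YP\|\le\sqrt{2k}\,\|Y\|_{\rm op},\quad \|\operatorname{diag}\mathcal TY\|\le\frac{C\|Y\|}{\sqrt n},\quad (\mathcal TY)\mathbf 1=Y\mathbf 1. \tag{13}$$

Add independent $N(0,2)$ diagonal entries to $G$ to obtain a matrix $\Gamma$ from the Gaussian orthogonal ensemble (GOE). Then $\mathcal E=\Gamma+[\boldsymbol\theta\mathbf e^T]-\operatorname{Diag}\mathbf d$ with $\|\mathbf d\|_\infty=O_P(\sqrt{\log n})$. Take a further GOE matrix $\Gamma'$ and a standard Gaussian $n\times k$ matrix $\Xi'$, independent of each other and of $\Gamma$. Set

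$$\Xi:=Q\Gamma U/\sqrt n+P\Xi',\qquad W:=(Q\Gamma Q+\mathcal T\Gamma')/\sqrt n .$$

By orthogonal invariance, $\Xi$ is standard Gaussian, $\sqrt nW$ is GOE, and the two are independent. The rows of $\Xi$ are the $\boldsymbol\xi_i^T$ of (4). The matrices $P\Xi'$, $P\Gamma P$ and $(\Gamma-G)U/\sqrt n$ have norm $O_P(1)$. This gives the estimate stated after (4), and also

$$Q\mathcal EQ=Q(\sqrt nW-\operatorname{Diag}\mathbf d)Q,\qquad \|\mathcal T\mathcal E-[\Xi+\boldsymbol\theta\mathbf e^T]\|=o_P(\sqrt n). \tag{14}$$

We use the following standard facts [15], [16].

- The spectrum of $W$ obeys the semicircle law on $[-2,2]$, and $\|W\|_{\rm op}\to2$ in probability. Hence $\|\mathcal E\|_{\rm op}=O_P(\sqrt n)$.
- (Sudakov–Fernique) If two Gaussian processes have equal means and the increments of the first have no larger variances, then the first has no larger expected supremum.
- If $\psi$ is 1-Lipschitz for $\|\cdot\|$, and $\psi_0$ is the mean or a median of $\psi(W)$, then

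$$\mathbb P(\psi(W)>\psi_0+\eta)\le\exp(-n\eta^2/4),\qquad \eta>0. \tag{15}$$

Finally, let $\psi$ be continuous with polynomial growth in $\boldsymbol\xi$. The standing assumption and Chebyshev's inequality give $\operatorname{av}(\psi(\mathbf u_i,\theta_i,\boldsymbol\xi_i))\to\mathbb E\psi$ in probability. The same holds for averages over pairs. We call this the law of large numbers.

## APPENDIX B: PROOF OF THEOREM 3.1

We show that $\mathbf y=t\mathbf 1$ satisfies (2). Write $Y:=J(\bar\Delta+tI)J=Y_1-B$, where $Y_1:=J(\mathcal E+tI)J$ and $B:=2U_1\Sigma_nU_1^T$. Put $N:=Y_+$ and $N_0:=(QY_1Q)_+$.

Since $B\succeq0$, we have $\|N\|_{\rm op}\le\|Y_1\|_{\rm op}=O_P(\sqrt n)$. So $NB=NY_1-N^2$ has spectral norm $O_P(n)$. The nonzero eigenvalues of $B$ are at least $cn$, and $N\mathbf 1=0$. It follows that $\|NP\|=O_P(1)$, and so $\|\mathcal TN\|=O_P(1)$.

The function $\phi(X):=\frac12\|X\|^2-\langle Y,X\rangle$ is minimized over $X\succeq0$ by $N$, and over $X=QXQ\succeq0$ by $N_0$. Strong convexity gives

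$$\tfrac12\|N-N_0\|^2\le\phi(N_0)-\phi(N)\le\phi(QNQ)-\phi(N)\le\langle\mathcal TY_1,\mathcal TN\rangle-\langle B,N\rangle\le O_P(\sqrt n).$$

Let $N_1:=(Q(W+\tau I)Q)_+$. By polynomial approximation, $X\mapsto X_+$ is uniformly continuous in $\|\cdot\|_{\rm op}$ on bounded sets, independently of the dimension. So (14) gives $\|N_0/\sqrt n-N_1\|_{\rm op}=o_P(1)$.

Orthogonal invariance gives $\mathbb EN_1=c_nQ$. By the semicircle law,

$$c_n\to\frac1{2\pi}\int_{-2}^2\max\{x+\tau,0\}\sqrt{4-x^2}\,dx=\tau+f(\tau).$$

Each entry of $N_1$ is 1-Lipschitz in $W$. By (15) and a union bound, all entries of $N/\sqrt n-(\tau+f(\tau))I$ are uniformly $o_P(1)$.

Hence w.h.p. $N_{ii}>t$ for all $i$, and (2) holds. The theorem now follows from

$$J\hat DJ=Y-Y_+,\qquad \hat z_i=\tfrac12(t-N_{ii}),\qquad \hat D_{ij}-D^\star_{ij}=\mathcal E_{ij}-N_{ij}-\hat z_i-\hat z_j\quad(i\neq j),$$

because $\max_{i,j}|\mathcal E_{ij}|=O_P(\sqrt{\log n})$. ∎

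## APPENDIX C: PROOFS OF LEMMA 4.1 AND COROLLARY 4.3

*Proof:* (Lemma 4.1) The coordinates of $\mathbf u$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\|S(a)\|^2\le\mathbb E[ha^2]. \tag{16}$$

As $1\le h\le C$, the function $\Phi$ is continuous and strongly convex on $L^2$.

The set $\mathcal A_\tau$ contains the constant $2$. It is convex because its constraints are jointly convex in $(a,s)$. It is also closed: along a convergent sequence the numbers $s$ satisfy $0<s<\mathbb Ea$, so we may pass to a subsequence and apply Fatou's lemma. Thus there is a unique minimizer $a$. Fix an $s$ that goes with it.

Consider the convex set

$$\Omega:=\{(a',s'):a'\in L^2,\ s'<a'\le\tau,\ \mathbb E(a'-s')^{-1}<\infty\}.$$

The constraint $\mathbb E(a'-s')^{-1}\le s'$ is strict at $(2+\epsilon,1+\epsilon)$, which lies in $\Omega$ for small $\epsilon>0$. So there is $\lambda\ge0$, satisfying complementary slackness, such that $(a,s)$ minimizes

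$$\Phi(a')+\lambda\big(\mathbb E(a'-s')^{-1}-s'\big)$$

over $\Omega$. The gradient of $\Phi$ at $a$ is $g:=2ha+2\chi-\mathbf u^TS\mathbf u$.

Suppose $\lambda=0$. After replacing $s$ by $s-1$, we may decrease $a$ slightly on any event, which forces $g\le0$ almost surely. This is impossible, because $a>0$, $\mathbf u$ is bounded and $\chi$ is unbounded above. Hence $\lambda>0$ and $\mathbb Em=s$.

Next, $\Phi(a')$ differs from $\mathbb E[ha'^2+(2\chi-\mathbf u^TS\mathbf u)a']$ by a constant and a term of second order in $a'-a$. By convexity along segments from $a$, the function $a$ therefore minimizes the expectation of the expression in (6). The pointwise minimizer is continuous in $(\mathbf u,\chi)$. Its stationarity equation shows that it obeys

$$a+m\le C(1+|\chi|). \tag{17}$$

So it is admissible, and (6) follows.

Finally, fix $0<\epsilon<\tau-s$. Add $\eta$ to $s$, and add $\eta$ to $a$ on the event $\{a-s<\epsilon\}$. For small $|\eta|$ the new pair lies in $\Omega$. Differentiating at $\eta=0$ gives

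$$\mathbb E[g;\ a-s<\epsilon]+\lambda\big(\mathbb E[m^2;\ a-s\ge\epsilon]-1\big)=0.$$

Letting $\epsilon\downarrow0$ yields $\mathbb Em^2=1$, and then $s=\mathbb Em\le1$. ∎

*Proof:* (Cor. 4.3) By (9), $p(\tau)=\mathbb P(a=\tau)$. The inequality $\Phi(a)\le\Phi(2)$ and (16) bound $\mathbb Ea^2$ and $S$ uniformly in $\tau$. So $p(\tau)\le C/\tau^2$.

Now let $\tau\downarrow2$. From $s+1/s\le\tau$ we get $s\to1$, and so $\mathbb E(m-1)^2=2-2s\to0$. Since $\zeta\le0$, we have $\lambda m^2\ge2\chi-C$. For any $c_0$, the event $\{\chi>c_0,\ m<2\}$ eventually has positive probability, so $4\lambda\ge2c_0-C$. Thus $\lambda\to\infty$. Then $\ell\to\infty$ uniformly, and $p(\tau)\to1$. ∎

## APPENDIX D: TWO RANDOM MATRIX LEMMAS

The first lemma adapts the usual Gaussian comparison bound for $\|W\|_{\rm op}$.

*Lemma D.1:* For deterministic $\mathbf b\in(0,\infty)^n$, put

$$B_{\mathbf b}:=W+\operatorname{Diag}\mathbf b+\big(\operatorname{av}(1/b_i)+2/\sqrt n\big)I.$$

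Then $\mathbb P(\|(B_{\mathbf b})_-\|>\eta)\le\exp(-n\eta^2/4)$ for all $\eta>0$.

*Proof:* For unit vectors $\mathbf p,\mathbf q$,

$$\mathbb E(\mathbf p^TW\mathbf p-\mathbf q^TW\mathbf q)^2=\tfrac4n\big(1-(\mathbf p^T\mathbf q)^2\big)\le\tfrac4n\|\mathbf p-\mathbf q\|^2 .$$

With $\mathbf g\sim N(0,I_n)$, the Sudakov–Fernique inequality gives

$$\mathbb E\lambda_{\max}(-W-\operatorname{Diag}\mathbf b)\le\mathbb E\sup_{\mathbf p}\sum_i\Big(\frac{2g_ip_i}{\sqrt n}-b_ip_i^2\Big)\le\operatorname{av}(1/b_i).$$

By (15), $B_{\mathbf b}\succeq0$ with probability at least $1-\exp(-1)>1/2$. So the 1-Lipschitz function $\|(B_{\mathbf b})_-\|$ has median zero. Apply (15) again. ∎

The second lemma builds a semidefinite matrix with an approximately prescribed diagonal that is strongly anticorrelated with $W$. For a constant diagonal the optimal value is due to Montanari and Sen [17]. Sums over paths are a familiar way to construct such matrices; compare [18]. Below, $\tilde O$ hides powers of $\log n$ and constants depending on $L$.

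*Lemma D.2:* Fix an integer $L\ge1$. Let $\mathbf m\in(0,\log n]^n$ be deterministic, and let $q:=\operatorname{av}(m_i^2)$. There is a random matrix $X\succeq0$ such that $\mathbb E\|X\|^2=\tilde O(n)$ and

$$\max_i\mathbb E\Big(X_{ii}-\frac{m_i^2}L\sum_{l=0}^{L-1}q^l\Big)^2=\tilde O(1/n),$$

$$\mathbb E\Big(\frac{\langle W,X\rangle}n+\frac{2\operatorname{av}(m_i)}L\sum_{l=1}^{L-1}q^l\Big)^2=\tilde O(1/n).$$

*Proof:* A path is a sequence $\pi=(i_0,\dots,i_l)$ of distinct indices with $0\le l<L$. Set

$$\omega(\pi):=\prod_{j=0}^lm_{i_j}\prod_{j=1}^l(-W_{i_{j-1}i_j}),\qquad T_{ij}:=L^{-1/2}\sum_{\pi:i\to j}\omega(\pi),\qquad X:=TT^T.$$

We use the standard moment count. Consider a product of $\Lambda\le4L$ entries of $W$ whose graph is connected and contains a given root. Its expectation is $O(n^{-\Lambda/2})$, and it vanishes unless every edge occurs at least twice. In that case there are at most $\Lambda/2$ vertices besides the root. Equality requires a tree in which every edge occurs exactly twice. So, for each root, these tree terms contribute $\tilde O(1)$ and all other terms contribute $\tilde O(1/n)$.

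Applied to $(X^2)_{ii}$, this gives $\mathbb E\|X\|^2=\tilde O(n)$.

In a tree, two paths with the same endpoints coincide. The tree terms of $\mathbb EX_{ii}$ are therefore $L^{-1}\mathbb E\omega(\pi)^2$ with $\pi$ starting at $i$. Over paths of length $l$, the quantities $\mathbb E\omega(\pi)^2$ sum to $m_i^2q^l+\tilde O(1/n)$. The tree terms of $\mathbb EX_{ii}^2$ are products of two such terms, for paths meeting only at $i$. They sum to $(\mathbb EX_{ii})^2+\tilde O(1/n)$. This proves the estimate for $X_{ii}$.

The terms of $\langle W,X\rangle$ are $L^{-1}W_{ii'}\omega(\pi)\omega(\pi')$ with $\pi:i\to j$ and $\pi':i'\to j$. In a tree term, one path is the other preceded by the edge $ii'$. If $\pi$ is the longer path, the expectation is $-(Ln)^{-1}m_i\,\mathbb E\omega(\pi')^2$. Summing over both cases gives

$$\mathbb E\langle W,X\rangle=-\frac{2n\operatorname{av}(m_i)}L\sum_{l=1}^{L-1}q^l+\tilde O(1).$$

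Two terms have zero covariance unless they share an edge and every edge of their union occurs at least twice. That union is connected, so the same count gives $\operatorname{Var}\langle W,X\rangle=\tilde O(n)$. ∎

## APPENDIX E: PROOF OF THEOREM 4.2

The numbers $a_i,m_i$ are functions of $\Xi$, which is independent of $W$. By (17) they are at most $\log n$ w.h.p. We may therefore apply Lemmas D.1 and D.2 conditionally on $\Xi$.

**Step 1: An identity.** The matrix $\hat H:=\hat A-D^\star$ minimizes

$$F(H):=\tfrac12\|H\|^2-\langle\mathcal E,H\rangle+t\|\operatorname{diag}H\|_1$$

subject to $J(D^\star+H)J\preceq0$. For $\tau=\infty$ we impose $\operatorname{diag}H=0$ and read all terms containing $H_{ii}$ as zero.

By (11), every feasible $H$ has $M:=-QHQ\succeq0$. We write $\hat M$ for the matrix belonging to $\hat H$. For $\mathbf b\in\mathbb R^n$, put $Y_{\mathbf b}:=\mathcal E+\sqrt n\operatorname{Diag}\mathbf b$ and $\mathcal G_{\mathbf b}(H):=F(H)+\frac12\|\mathcal TY_{\mathbf b}\|^2$. Substituting the orthogonal decomposition $H=\mathcal TH-M$ gives

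$$\mathcal G_{\mathbf b}(H)=\tfrac12\|\mathcal T(H-Y_{\mathbf b})\|^2+\tfrac12\|M\|^2+\langle Y_{\mathbf b},M\rangle+\sqrt n\sum_i\big(\tau|H_{ii}|+b_iH_{ii}\big). \tag{18}$$

For every $\mathbf b$, the matrix $\hat H$ minimizes $\mathcal G_{\mathbf b}$ over the feasible set.

**Step 2: Rough bounds.** Take $\mathbf b=\tau_0\mathbf 1$ with $2<\tau_0<\tau$. By (14), $QY_{\mathbf b}Q\succeq0$ w.h.p., so all four terms of (18) are nonnegative. Also $\mathcal G_{\mathbf b}(\hat H)\le\mathcal G_{\mathbf b}(0)=O_P(n)$ by (13). Hence $\|\hat H\|$ and $\sum_i|\hat H_{ii}|$ are $O_P(\sqrt n)$. Using (13) again,

$$\operatorname{tr}\hat M=\operatorname{tr}\mathcal T\hat H-\operatorname{tr}\hat H=O_P(\sqrt n). \tag{19}$$

**Step 3: A nearly optimal matrix.** From now on we use $\mathbf b=\mathbf a:=(a_i)$ in (18), and we put $K:=W+\operatorname{Diag}\mathbf a$. By (12), (14) and $\operatorname{av}(a_i\mathbf u_i\mathbf u_i^T)\to S$,

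$$\|\mathcal TY_{\mathbf a}-H^\circ\|=o_P(\sqrt n),\qquad |\langle Y_{\mathbf a},M\rangle-\sqrt n\langle K,M\rangle|\le\|\mathbf d\|_\infty\operatorname{tr}M. \tag{20}$$

The second estimate holds for every $M=QMQ\succeq0$.

Let $V_1$ be the $n\times r$ matrix formed by the last $r$ coordinates of the $\mathbf w_i$. Put

$$R:=\frac1{2n}V_1\Sigma_n^{-1}V_1^T,\qquad U_2:=U_1-\frac1{2\sqrt n}V_1\Sigma_n^{-1}.$$

Then $R\succeq0$, $\operatorname{tr}R=O_P(1)$ and $\|\operatorname{diag}R\|=O_P(n^{-1/2})$. Completing the square in (11) gives

$$J(D^\star+H^\circ-R)J=-2JU_2\Sigma_nU_2^TJ\preceq0. \tag{21}$$

Fix $L$ and take $X$ from Lemma D.2, so that $\|X\|=O_P(n^{2/3})$. By (13), passing from $X$ to $X':=QXQ$ changes the diagonal by $o_P(\sqrt n)$ in norm, and changes $\langle K,X\rangle$ by $o_P(n)$. By (7), we have $q\to1$, $\operatorname{av}(m_i)\to s$ and $\operatorname{av}(a_im_i^2)\to2s$. Therefore

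$$\sum_i(X'_{ii}-m_i^2)^2=o_P(n),\qquad \langle K,X'\rangle=n\big(2s/L+o_P(1)\big). \tag{22}$$

Define

$$\tilde H:=H^\circ-R-\frac\lambda{\sqrt n}X'+\tilde Z,$$

where $\tilde Z\in\mathcal S_2^n$ is chosen so that $\tilde H_{ii}=2\zeta_i/\sqrt n$ for all $i$. This matrix is feasible by (21). By (8) and (22), $\|\operatorname{diag}\tilde Z\|=o_P(1)$. So $\|\tilde Z\|\le\sqrt n\|\operatorname{diag}\tilde Z\|=o_P(\sqrt n)$.

We evaluate (18) at $\tilde H$, for which $M=QRQ+\lambda X'/\sqrt n$. The first two terms are $o_P(n)$. The third is $n(2\lambda s/L+o_P(1))$ by (20) and (22). The fourth is zero, since $\zeta_i\le0$ and $\zeta_i<0$ implies $a_i=\tau$. As $L$ is arbitrary,

$$\mathcal G_{\mathbf a}(\hat H)\le o_P(n).$$

**Step 4: Proof of (i).** Apply Lemma D.1 with $b_i=1/m_i$. Then $K=B_{\mathbf b}+o_P(1)I$, so (19) gives $\langle K,\hat M\rangle\ge-o_P(\sqrt n)$. Thus the third term of $\mathcal G_{\mathbf a}(\hat H)$ is at least $-o_P(n)$, and the other three are nonnegative. All four must be $o_P(n)$. With (20), this shows that

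$$\|\mathcal T\hat H-H^\circ\|,\quad \|\hat M\|,\quad \langle K,\hat M\rangle,\quad \sum_i(\tau-a_i)|\hat H_{ii}|\qquad\text{are all } o_P(\sqrt n). \tag{23}$$

This proves (i). Part (ii) is trivial for $\tau=\infty$, so we assume $\tau<\infty$ in Steps 5 and 6.

**Step 5: The diagonal of $\hat M$.** Put $\beta_i:=\sqrt n\hat M_{ii}$ and $\bar\beta:=\operatorname{av}(\beta_i)$. By (19), $\bar\beta=O_P(1)$.

Fix $\epsilon>0$. For each $\mathcal I\subseteq\{1,\dots,n\}$, let $b_i=1/m_i+\epsilon$ on $\mathcal I$ and $b_i=1/m_i$ elsewhere. By Lemma D.1, with probability at least $1-2^n\exp(-n)$, all $2^n$ of these vectors satisfy $\|(B_{\mathbf b})_-\|\le2$. On that event, $\langle B_{\mathbf b},\hat M\rangle\ge-2\|\hat M\|$ for all of them.

Divide this inequality by $\epsilon\sqrt n$, and use (23) together with

$$(1/m_i+\epsilon)^{-1}\le m_i-\epsilon m_i^2+\epsilon^2m_i^3.$$

We obtain, uniformly in $\mathcal I$,

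$$\frac1n\sum_{i\in\mathcal I}(\bar\beta m_i^2-\beta_i)\le\epsilon\,\bar\beta\operatorname{av}(m_i^3)+o_P(1).$$

Choose $\mathcal I$ to be the set where the summand is positive. The average over all indices is $\bar\beta(q-1)=o_P(1)$, and $\epsilon$ is arbitrary. Hence

$$\operatorname{av}\big(|\beta_i-\bar\beta m_i^2|\big)=o_P(1). \tag{24}$$

**Step 6: Proof of (ii).** We have $2\sqrt n\hat z_i=\sqrt n(\mathcal T\hat H)_{ii}-\beta_i$. By (8), (13), (23) and (24),

$$\operatorname{av}\big(|2\sqrt n\hat z_i-2\zeta_i-(\lambda-\bar\beta)m_i^2|\big)=o_P(1).$$

Insert the bounded weights $\tau-a_i$. Since $(\tau-a_i)\zeta_i=0$, the last estimate in (23) gives

$$|\lambda-\bar\beta|\operatorname{av}\big((\tau-a_i)m_i^2\big)=o_P(1).$$

The average tends to $\tau-2s>0$. So $\bar\beta\to\lambda$, and the first claim of (ii) follows.

For the second claim, let $\mathbf y$ be the multiplier in (2). As $N\mathbf 1=0$,

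$$\mathbf y-\sqrt n\,\mathbf a=(\hat H-Y_{\mathbf a})\mathbf 1=\big(\mathcal T(\hat H-Y_{\mathbf a})\big)\mathbf 1 .$$

Hence $\operatorname{av}((y_i/\sqrt n-a_i)^2)=o_P(1)$.

Fix $\epsilon>0$. If $\hat z_i\ne0$ then $y_i=\tau\sqrt n$, so only $o_P(n)$ indices have both $\hat z_i\ne0$ and $a_i<\tau-\epsilon$. By the first claim, only $o_P(n)$ indices have both $\hat z_i=0$ and $\zeta_i<-\epsilon$. Every other index at which the two sets differ has $a_i\ge\tau-\epsilon$ and $\zeta_i\ge-\epsilon$. This is a closed condition, so its frequency is at most its probability plus $o_P(1)$. As $\epsilon\downarrow0$, that probability tends to $\mathbb P(\chi=\ell(\mathbf u))=0$.

**Step 7: Proof of (iii).** Since $\hat D_{ij}-D^\star_{ij}=\hat H_{ij}-\hat z_i-\hat z_j$, parts (i) and (ii) give

$$\frac1{n^2}\sum_{i,j}\big|\sqrt n(\hat D_{ij}-D^\star_{ij})-\mathbf v_i^T\mathbf u_j-\mathbf v_j^T\mathbf u_i\big|=o_P(1).$$

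The law of large numbers yields (10). The limit is finite by (17). It is nonzero because

$$\mathbb E\big[(\mathbf u^T\mathbf u')(\mathbf v^T\mathbf u'+\mathbf v'^T\mathbf u)\big]=2\,\mathbb E[\mathbf u^T\mathbf v]=\lambda>0 .\qquad\blacksquare$$

## APPENDIX F: PROOFS OF THEOREMS 5.1 AND 5.3

*Proof:* (Thm. 5.1) With $\theta=0$, we have $\mathbb E[\mathbf w\mathbf u^T]=S/2$ and

$$\mathbb E\|\mathbf w\|^2=k+\mathbb E[ha^2+2\chi a]-\tfrac34\|S\|^2.$$

By Thm. 4.2(i) and the law of large numbers,

$$\frac{\|D^{\rm edm}-D^\star\|^2}{2n}\to\tfrac12\mathbb E(\mathbf w^T\mathbf u'+\mathbf w'^T\mathbf u)^2=\mathbb E\|\mathbf w\|^2+\tfrac14\|S\|^2=k+\Phi(a)$$

in probability. Projections are nonexpansive, so Gaussian concentration shows that $\|D^{\rm edm}-D^\star\|$ has bounded variance. Hence the expectations converge as well.

For $r=0$ we have $D^\star=0$. Projection onto $\mathcal D^n$ ignores the diagonal, and $\Gamma/\sqrt2$ is standard Gaussian in $\mathcal S^n$. This gives the formula for $\delta(\mathcal D^n)$.

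By (6), $a$ is not constant, so $\Phi(a)<\Phi(2)=2k$. This is the upper bound. For the lower bound, let $\bar a:=\mathbb E[a\mid\mathbf u]$. Then $S(a)=S(\bar a)$ and

$$\mathbb E[ha^2+2\chi a]=\mathbb E[h\bar a^2]+\mathbb E\big[h(a-\bar a)^2+2\chi(a-\bar a)\big]\ge\mathbb E[h\bar a^2]-1,$$

because $\mathbb E[\chi^2/h]=1$. By (16), the Cauchy–Schwarz inequality and $\mathbb Ea\ge2$,

$$\Phi(a)\ge\tfrac12\mathbb E[h\bar a^2]-1\ge\frac{2}{\mathbb E[1/h]}-1.\qquad\blacksquare$$

*Proof:* (Thm. 5.3) The first-order condition for $\Phi$ says that $a$ is the projection of $(\frac12\mathbf u^TS\mathbf u-\chi)/h$ onto $[-\tau,\tau]$. This gives the formula for $\zeta$, and also $\tau|\zeta|+a\zeta=0$.

Let $\check H$ and $\check M$ be the analogues of $\hat H$ and $\hat M$. The matrix $\check H$ has rank at most $2r+4$, and $F(\check H)\le F(0)=0$. So $\|\check H\|\le C\|\mathcal E\|_{\rm op}=O_P(\sqrt n)$.

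The matrix $-J(D^\star+\check H)J$ has rank at most $r$. W.h.p. its $r\times r$ block on the range of $U_1$ has all eigenvalues at least $cn$. The Schur complement of that block therefore vanishes, which gives $\operatorname{tr}\check M\le C\|\check H\|^2/n=O_P(1)$.

Now repeat Step 3 of Appendix E with $\lambda=0$. By (21), $\tilde H$ satisfies the rank constraint, so $\mathcal G_{\mathbf a}(\check H)\le o_P(n)$. The third term of (18) at $\check H$ is $O_P(\sqrt n)$, and the others are nonnegative. Hence $\|\check H-H^\circ\|=o_P(\sqrt n)$. The claim about $\check{\mathbf z}$ follows from (13) and $\operatorname{tr}\check M=O_P(1)$. The limit of the error follows as in Step 7. ∎

## REFERENCES

- [1] L. Kong, C. Qi and H.-D. Qi, "Classical multidimensional scaling: a subspace perspective, over-denoising and outlier detection", *IEEE Trans. Signal Process.*, 67, 2019. Numbering refers to the manuscript first dated November 6, 2018.
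- [2] I.J. Schoenberg, "Remarks to Maurice Fréchet's article…", *Ann. Math.*, 36, pp. 724-732, 1935.
- [3] W.S. Torgerson, "Multidimensional scaling: I. Theory and method", *Psychometrika*, 17, pp. 401-419, 1952.
- [4] W. Glunt, T.L. Hayden, S. Hong and J. Wells, "An alternating projection algorithm for computing the nearest Euclidean distance matrix", *SIAM J. Matrix Anal. Appl.*, 11, pp. 589-600, 1990.
- [5] H.-D. Qi, "A semismooth Newton method for the nearest Euclidean distance matrix problem", *SIAM J. Matrix Anal. Appl.*, 34, pp. 67-93, 2013.
- [6] G. Li, M. Tang, N. Charon and C.E. Priebe, "Central limit theorems for classical multidimensional scaling", *Electron. J. Stat.*, 14, 2020.
- [7] S. Vishwanath and E. Arias-Castro, "Minimax optimality of classical scaling under general noise conditions", arXiv:2502.00947, 2025.
- [8] Y. Zeng, A.G. Zhang, H. Chen and Q. Sun, "Classical multidimensional scaling with noisy data", arXiv:2612.26802, 2026.
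- [9] R. Sonthalia, G. Van Buskirk, B. Raichel and A.C. Gilbert, "How can classical multidimensional scaling go wrong?", *NeurIPS*, 2021.
- [10] L. Zhang, G. Wahba and M. Yuan, "Distance shrinkage and Euclidean embedding via regularized kernel estimation", *J. Roy. Stat. Soc. B*, 78, 2016; arXiv:1409.5009.
- [11] C. Ding and H.-D. Qi, "Convex optimization learning of faithful Euclidean distance representations in nonlinear dimensionality reduction", *Math. Program.*, 164, 2017.
- [12] M. Slawski, P. Li and M. Hein, "Regularization-free estimation in trace regression with symmetric positive semidefinite matrices", arXiv:1504.06305, 2015.
- [13] F. Lehner, "Computing norms of free operators with matrix coefficients", *Amer. J. Math.*, 121, 1999.
- [14] D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, "Living on the edge: phase transitions in convex programs with random data", *Inf. Inference*, 3, 2014.
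- [15] G.W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.
- [16] R.J. Adler and J.E. Taylor, *Random Fields and Geometry*, Springer, 2007.
- [17] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection", *Proc. STOC*, 2016.
- [18] Z. Fan and A. Montanari, "How well do local algorithms solve semidefinite programs?", *Proc. STOC*, 2017.
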